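# Instance-Optimal High Probability Lower Bounds for the Total Variation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Näf, Michel and Meinshausen built a lower confidence bound for the total variation distance from a one-dimensional projection, and showed that it has the polynomial detection rate of the best cutoff classifier. We compete instead with all valid bounds, including those designed for the true pair of distributions. Our bound maximizes a clipped log-loss criterion and is valid for every projection and sample size. Given the Bayes projection, it certifies a value with probability tending to one whenever any valid bound does. As the error level tends to zero, the sample size it needs is optimal up to a factor $1+o(1)$, uniformly over all distributions and all values to be certified. In contrast, with $N$ observations the best cutoff can lose a factor of order $\log N$. For bounds that use only ranks, we show that the worst-case loss is of exact order $\sqrt{\log N}$.

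**Keywords:** two-sample testing, total variation distance, instance optimality, e-values, isotonic regression

## 1. Introduction

Suppose that $X_1,\dots,X_m$ are drawn from $P$ and $Y_1,\dots,Y_n$ from $Q$. The total variation distance $\lambda=\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ is the share of either population that has no counterpart in the other. Näf, Michel and Meinshausen [12] proposed to report a *high-probability lower bound* (HPLB) for it, that is, a statistic $\hat\lambda$ with $\mathbb P(\hat\lambda>\lambda)\le\alpha$. Their bounds are computed from a projection $\rho:\mathcal X\to[0,1]$, such as the output of a classifier.

Their main result [12, Propositions 9 and 10, Corollary 2] concerns the Bayes projection $\rho^*$ and signals $\lambda\asymp N^\gamma$, where $N=m+n$. It says that an asymptotically valid, rank-based bound $\hat\lambda_{adapt}$ exceeds $(1-\varepsilon)\lambda$ for the same exponents $\gamma$ as an oracle that knows the best classifier of the form $\mathbf 1\{\rho^*>t\}$.

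That oracle uses a single cutoff, so the result does not say how much any valid bound could certify. We answer this question for each pair $(P,Q)$ and construct a bound that reaches the limit.

### 1.1. Toy motivating example

Let $P$ be uniform on $(0,1)$ and let $Q$ have the density

$$g=1+\sqrt{s/n}\sum_{j\in\mathcal J}e_j,\qquad e_j(u)=2^j\big(4^{-j}-\mathbf 1\{u\le4^{-j}\}\big),\tag{1}$$

where $\mathcal J=\{j\ge1:2^j\le N^{1/3}\}$. The difference between $P$ and $Q$ is spread over about $\log N$ scales. Every cutoff has a signal-to-noise ratio of at most $4\sqrt s$, while $n\int(g-1)^2\asymp s\log N$.

For $s=(\log N)^{-1/4}$ the signal vanishes at every cutoff. Both bounds proposed below are nevertheless positive with probability tending to one. The calculations are those in the proof of Proposition 8.

### 1.2. Contribution and relation to other work

Tests of $\mathrm{TV}(P,Q)\le\ell$ by trimming go back to [1], and distribution-free upper bounds are impossible in general [6]. Two recent papers give finite-sample lower bounds. Shi, Wang and Ma [18] scan a class of sets, and obtain local minimax separation rates up to logarithmic factors under a monotone likelihood ratio. Inouzhe [8] bets on a ramp of a kernel witness, and obtains the minimax rate $m^{-1/2}$ under a separation condition. Those optimality statements are worst cases over classes of pairs, whereas our benchmark is the best valid bound at the given pair. The contributions are the following.

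**Construction of HPLBs.** We give an explicit bound $\hat\lambda_{clip}$ that is valid for all $m,n,P,Q$ and $\rho$. Its two clipping levels are optimized on the data, at a cost that does not grow with $N$.

**Optimality among all HPLBs.** One number $K(\ell)$ determines whether the value $\ell$ can be certified. No HPLB succeeds when $K(\ell)$ is somewhat below $\log(1/\alpha)$. With $\rho^*$, the bound $\hat\lambda_{clip}$ succeeds when $K(\ell)$ is somewhat above it. This extends to estimated projections with small excess log-loss.

**The price of cutoffs and of ranks.** At a fixed level, $\hat\lambda_{clip}$ needs only $K(\ell)\to\infty$. The cutoff oracle of [12] can fail whenever $K(\ell)=o(\log N)$. A new rank-based bound succeeds when $K(\ell)/\sqrt{\log N}\to\infty$, and no rank-based bound improves on this order.

Several ideas are borrowed.

- Clipped likelihood ratios and least favorable pairs are due to Huber [7]. Saha and Ramdas [16] use clipping for asymptotically instance-optimal robust tests around a nominal law. In our null hypothesis both laws are unknown.
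- The duality between e-variables and reverse information projections is from [5, 10]. For $\ell=0$ our e-variable is of the type used in [19]; see also [15].
- Lemma 1 adapts the maximal inequality of Newman and Wright [13] for associated variables. Suprema of comonotone e-variables are treated in [3], but ours are not comonotone.
- The logarithmic loss from thresholding is known for simple hypotheses [2, 14].
- The order $\sqrt{\log N}$ is known for testing against the monotone cone in the Gaussian sequence model [20], and our lower bound for ranks is a two-sample analogue. The new part is a matching confidence bound for all $\ell$.

Section 2 defines the benchmark and the bounds, and Section 3 states their guarantees. All proofs are in the appendix.

## 2. Theory and methodology

**Setup and notation.** The two samples are independent and iid, with $m\le n$. Put $\pi=m/N$, $\bar\pi=n/N$ and $v=2+\log(N/m)$. We write $Ph=\int h\,dP$ and $\mathbb P=P^{\otimes m}\otimes Q^{\otimes n}$, and use $\mathbb P',\mathbb E'$ for another pair $(P',Q')$. If $f,g$ are densities of $P,Q$, then $\rho^*=g/(f+g)$.

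Let $F,G$ be the distribution functions of $\rho(X),\rho(Y)$, and let $\hat F,\hat G$ be their empirical versions. Set

$$\lambda(t)=F(t)-G(t),\qquad\sigma(t)^2=\frac{F(t)(1-F(t))}m+\frac{G(t)(1-G(t))}n .$$

Ratios $\lambda(t)/\sigma(t)$ are only considered where $\sigma(t)>0$.

**Definition 1.** A possibly randomized statistic $\tilde\lambda$ is an *HPLB at level $\alpha$* if $\sup_{P',Q'}\mathbb P'(\tilde\lambda>\mathrm{TV}(P',Q'))\le\alpha$. It is an *asymptotic HPLB* if this holds for the limit superior as $N\to\infty$.

An HPLB may be designed with full knowledge of the true pair, provided it stays valid under all other pairs. In asymptotic statements the pair, the projection and the value $\ell$ may depend on $N$, and we assume:

**(A)** The level $\alpha$ is fixed, $m/N$ is bounded away from zero, and $0\le\ell<\lambda\le1/2$.

We say that $\tilde\lambda$ *certifies* $\ell$ if $\mathbb P(\tilde\lambda>\ell)\to1$. Condition $(\mathcal C_\varepsilon)$ of [12] is the case $\lambda\asymp N^\gamma$, $\ell=(1-\varepsilon)\lambda$.

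### 2.1. Oracle information

The oracle of [12] is $\hat F(t)-\hat G(t)-q_{1-\alpha}\sigma(t)$ at the best cutoff, where $q_{1-\alpha}$ is a normal quantile. Its success is reduced there to the condition

$$\frac{\lambda(t_N)-\ell}{\sigma(t_N)}\to\infty\quad\text{for some cutoffs }t_N.\tag{2}$$

Our benchmark involves no classifier.

**Definition 2.** For $0\le\ell<\lambda$, the *oracle information* is

$$K(\ell)=\inf\big\{m\,\mathrm{KL}(P\|P')+n\,\mathrm{KL}(Q\|Q'):\ \mathrm{TV}(P',Q')\le\ell\big\}.$$

For a fixed ratio $m/n$ it is proportional to $N$. A factor in $K(\ell)$ is therefore a factor in sample size.

**Proposition 1.** *Let $K=K(\ell)$ and $\delta\in(0,1)$. If $K+\sqrt{vK/\delta}\le\log(\delta/\alpha)$, then every HPLB at level $\alpha$ satisfies $\mathbb P(\tilde\lambda>\ell)\le2\delta$.*

### 2.2. Clipped log-loss bound

First adjust the projection to the class proportions:

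$$r=\frac{n\rho}{m(1-\rho)+n\rho}.$$

For $0\le a<\bar\pi<b\le1$, let $r_{ab}=\min\{\max\{r,a\},b\}$ and

$$M(a,b)=\prod_{i=1}^m\frac{1-r_{ab}(X_i)}{\pi}\prod_{j=1}^n\frac{r_{ab}(Y_j)}{\bar\pi}.$$

Thus $\log M(a,b)$ is the log-loss saved by using the clipped classifier in place of the constant one. The weighted AM–GM inequality gives, for every pair $(P',Q')$,

$$\mathbb E'M(a,b)\le(1+Q'r_{ab}-P'r_{ab})^N\le\{1+(b-a)\mathrm{TV}(P',Q')\}^N.\tag{3}$$

Let $c_\alpha$ be the $(1-\alpha)$-quantile of the Gamma$(4,1)$ law. Then $c_{0.05}\approx7.754$, and $c_\alpha=\log(1/\alpha)+O(\log\log(1/\alpha))$ as $\alpha\to0$. Define

$$\hat\lambda^\rho_{clip}=\sup_{0\le a<\bar\pi<b\le1}\frac{\big(\{e^{-c_\alpha}M(a,b)\}^{1/N}-1\big)_+}{b-a}.\tag{4}$$

**Proposition 2.** *For every measurable $\rho$ and all $m,n$, $\hat\lambda^\rho_{clip}$ is an HPLB at level $\alpha$.*

### 2.3. Adaptive rank bound

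A projection may order the observations well and still be badly calibrated. We call a bound *rank-based* if it depends on $\rho$ and the data only through the ranks of the $N$ projected observations, with ties broken by independent uniform variables. Our rank-based bound has two components. Assume $m\ge2$.

The first component is a standard band, as in [11]. Let $\hat U_m$ be the empirical distribution function of $m$ uniform variables. Let $\zeta_m$ be the $(1-\alpha/4)$-quantile of

$$\Xi_m=\sup_{0<u<1}\frac{\sqrt m\,|\hat U_m(u)-u|}{\sqrt{u(1-u)}}.$$

After breaking ties, let $\underline F(t)$ be the smallest $p\in[0,1]$ with $m(\hat F(t)-p)^2\le\zeta_m^2p(1-p)$. Let $\overline G(t)$ be the largest $p$ with $n(\hat G(t)-p)^2\le\zeta_n^2p(1-p)$. Put $\hat\lambda_{band}=\sup_t(\underline F(t)-\overline G(t))_+$.

For the second component, let $k=\lfloor m/2\rfloor$ and proceed as follows.

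1. Take the first $k$ observations of each sample. Compute the nondecreasing least squares fit $\hat\rho_{iso}$ of the labels (0 for $X$, 1 for $Y$) on the projection, as in isotonic calibration [21]. A new point receives the fitted value of the next training point above it, or the last fitted value if there is none.
2. Shrink the fit:
$$\tilde\rho=\frac12+\frac{\hat\rho_{iso}-1/2}{2\sqrt{\log N}}.$$
3. Let $\hat\lambda_{iso}$ be the bound (4) at level $\alpha/2$, computed with $\tilde\rho$ from the next $k$ observations of each sample.

**Proposition 3.** *For every measurable $\rho$, $\hat\lambda^\rho_{rank}=\max\{\hat\lambda_{band},\hat\lambda_{iso}\}$ is a rank-based HPLB at level $\alpha$.*

## 3. Theoretical guarantees

We consider in turn the Bayes projection, an estimate of it, and projections of which only the ordering is used.

### 3.1. Using $\rho^*$

Our main result matches Proposition 1. It makes no assumption on $P$, $Q$, $m$ or $n$.

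**Proposition 4.** *Let $0\le\ell<\lambda$, $K=K(\ell)$ and $\delta\in(0,1)$.*

*(i) If $K-\sqrt{vK/\delta}\ge c_\alpha$, then $\mathbb P(\hat\lambda^{\rho^*}_{clip}>\ell)\ge1-\delta$.*

*(ii) Suppose that some HPLB at level $\alpha$ exceeds $\ell$ with probability at least $1-\beta>\alpha$ at sample sizes $(m,n)$. Then, for every integer $j\ge1$, at sample sizes $(jm,jn)$,*

$$\mathbb P(\hat\lambda^{\rho^*}_{clip}\le\ell)\le e^{c_\alpha/2}\{1-(1-\alpha-\beta)^2\}^{j/2}.$$

For $\alpha=\beta=0.05$, part (ii) shows that nine times the sample size is enough to match any competitor at any pair. For small $\alpha$ the factor tends to one.

**Corollary 1.** *Fix $\beta\in(0,1)$ and the ratio $m/n$. Let $N_{opt}$ be the smallest $N$ at which some HPLB at level $\alpha$ exceeds $\ell$ with probability at least $1-\beta$. Let $N_{clip}$ be the smallest $N$ at which $\hat\lambda_{clip}^{\rho^*}$ does so. Then*

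$$\lim_{\alpha\to0}\ \sup_{P,Q}\ \sup_{0\le\ell<\mathrm{TV}(P,Q)}\frac{N_{clip}}{N_{opt}}=1 .$$

At a fixed level we obtain an equivalence of the kind stated in [12, Proposition 10]. The comparison is now with every valid bound, and $\lambda$ need not decay at a polynomial rate.

**Proposition 5.** *Under (A), the following are equivalent:*

*(i) some asymptotic HPLB certifies $\ell$;*

*(ii) $K(\ell)\to\infty$;*

*(iii) $\hat\lambda^{\rho^*}_{clip}$ certifies $\ell$.*

*All three hold if (2) holds for some projection.*

### 3.2. Estimated $\rho$

Let $r$ and $r^*$ be the adjusted versions of $\rho$ and $\rho^*$, and let $\mu=\pi P+\bar\pi Q$. Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. The expected excess log-loss of $\rho$ on the whole sample is

$$\mathcal E(\rho)=N\int\mathrm{kl}(r^*,r)\,d\mu .$$

**Proposition 6.** *Let $K=K(\ell)$. For every $\rho$ and $0<x<K-c_\alpha$,*

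$$\mathbb P(\hat\lambda^\rho_{clip}\le\ell)\le\frac{vK}{(K-c_\alpha-x)^2}+\frac{\mathcal E(\rho)+1}x .$$

If $\hat\rho$ is trained on independent data, Propositions 2 and 6 apply conditionally on it. Suppose that $v$ is bounded, $K\to\infty$ and $\mathcal E(\hat\rho)=o_{\mathbb P}(K)$. Taking $x$ to be a small multiple of $K$ shows that $\hat\lambda_{clip}^{\hat\rho}$ certifies $\ell$ as soon as $\liminf K/c_\alpha>1$. This is the same threshold as for $\rho^*$.

### 3.3. Using ranks only

**Proposition 7.** *Under (A), $\hat\lambda^\rho_{rank}$ certifies $\ell$ in each of the following cases.*

*(i) The projection is arbitrary, and the ratio in (2), divided by $\sqrt{\log\log N}$, tends to infinity.*

*(ii) $\rho^*$ is a nondecreasing function of $\rho$, and $K(\ell)/\sqrt{\log N}\to\infty$.*

Part (i) follows from classical results. It ensures that the polynomial rates of the cutoff oracle are retained for every projection. The new statement is part (ii). The next result shows that neither order can be improved, and that the cutoff oracle is strictly weaker than both of our bounds.

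**Proposition 8.** *Let $m/N$ be bounded away from zero, $\gamma\in(-1,-1/2)$ and $\kappa_N\to\infty$. Let $\tilde\lambda$ be any rank-based asymptotic HPLB at level $\alpha$. Each of the following holds for some sequence of pairs with $\lambda\asymp N^\gamma$, where $\rho=\rho^*$.*

*(i) If $\kappa_N=o(\log N)$: $K(0)\asymp\kappa_N$ and $\sup_t\lambda(t)/\sigma(t)\to0$.*

*(ii) If $\kappa_N=o(\sqrt{\log N})$: $K(0)\asymp\kappa_N$ and $\limsup\mathbb P(\tilde\lambda>0)\le\alpha$.*

*(iii) $\sup_t\lambda(t)/\sigma(t)\asymp\sqrt{\log\log N}$ and $\limsup\mathbb P(\tilde\lambda>0)\le\alpha$.*

In all three cases $\mathbb P(\hat\lambda_{clip}^{\rho^*}>0)\to1$, by Proposition 5.

Since $\hat\lambda_{adapt}$ is rank-based, part (iii) also shows that [12, Proposition 10], read literally at $\varepsilon=1$, needs a margin of order $\sqrt{\log\log N}$. This correction is subpolynomial, and our proofs do not use that proposition.

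## 4. Discussion

Given the Bayes projection, knowing the two distributions brings no first-order saving in sample size as $\alpha\to0$. Given only the ordering of that projection, the worst-case cost is of order $\sqrt{\log N}$. The maximum of $\hat\lambda_{clip}$ and $\hat\lambda_{rank}$, each at level $\alpha/2$, has the asymptotic guarantees of both.

We do not claim optimal constants at a fixed level. The optimality results concern $\rho^*$, a good estimate of it, or its ordering; they do not address how to learn a projection. The lower bounds in Proposition 8 are proved at $\ell=0$, and ranks may cost less at particular positive values of $\ell$.

## Appendix A. Proofs

The proofs use four lemmas, stated and proved in Section A.3.

- Lemma 1 shows that maximizing along an ordered family of likelihood ratios costs nothing. We split (4) into four such families.
- Lemma 2 shows that one term of (4) is the exact likelihood ratio against a pair that attains $K(\ell)$.
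- Lemma 3 compares $K(\ell)$ with a quadratic quantity $V$.
- Lemma 4 collects empirical process estimates for the rank bound.

Throughout, put

$$S^\rho(a,b)=\log M(a,b)-N\log\{1+(b-a)\ell\}.$$

By (3) and (4),

$$\mathbb E'e^{S^\rho(a,b)}\le1\ \text{ if }\mathrm{TV}(P',Q')\le\ell,\qquad\quad S^\rho(a,b)>c_\alpha\ \Longrightarrow\ \hat\lambda_{clip}^\rho>\ell.\tag{5}$$

### A.1. Proofs for Section 2

**Proof of Proposition 1.** Take $\mathbb P'$ and $S$ from Lemma 2, and let $x=\log(\delta/\alpha)$. Validity under $\mathbb P'$ and Chebyshev's inequality give

$$\mathbb P(\tilde\lambda>\ell)\le e^x\,\mathbb P'(\tilde\lambda>\ell)+\mathbb P(S>x)\le\delta+\delta.\qquad\square$$

**Proof of Proposition 2.** By continuity we may restrict (4) to rational $a>0$ and $b<1$. Let $E(a,b)=M(a,b)/\mathbb EM(a,b)$. By (3), it suffices to show that $\mathbb P(\sup_{a,b}E(a,b)>e^{c_\alpha})\le\alpha$.

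Call an observation *left* if $r\le\bar\pi$ and *right* otherwise. Let $\mathcal S$ be the $\sigma$-field generated by these $N$ indicators. The variable $E(a,b)$ is a product of $N$ independent positive factors $h$ of mean one. Write each factor as $\mathbb E[h|\mathcal S]$ times $h/\mathbb E[h|\mathcal S]$. This gives

$$E(a,b)=E_X(a,b)\,E_Y(a,b)\,E_L(a)\,E_R(b).$$

Here $E_X$ and $E_Y$ collect the conditional means in the two samples, while $E_L$ and $E_R$ collect the ratios of the left and right observations. Let $T_X,T_Y,T_L,T_R$ be the suprema of the four terms.

Let $p=P(r\le\bar\pi)$. If $p\in\{0,1\}$, then $E_X=1$. Otherwise, the factor of $X_i$ in $E_X$ is $p'/p$ on the left and $(1-p')/(1-p)$ on the right, for some $p'=p'(a,b)<1$. We have $p'\ge p$, because $1-r_{ab}$ is at least $\pi$ on the left and at most $\pi$ on the right. Lemma 1, applied to the indicators of being left and ordered by $p'$, gives $\mathbb P(T_X>x)\le1/x$. The same holds for $T_Y$, using the indicators of being right. The variables $T_X$ and $T_Y$ are independent and $\mathcal S$-measurable.

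Given $\mathcal S$, the observations are still independent. The factors of $E_L(a)$ have conditional mean one. They are proportional to $1-(r\vee a)$ for an $X$, and to $r\vee a$ for a $Y$. For $a'<a$, the ratio $\{1-(r\vee a')\}/\{1-(r\vee a)\}$ is nonincreasing in $r$, and $(r\vee a')/(r\vee a)$ is nondecreasing in $r$. Lemma 1 therefore applies to the variables $-r(X_i)$ and $r(Y_j)$, ordered by decreasing $a$. It gives $\mathbb P(T_L>x\mid\mathcal S)\le1/x$.

The same argument with $r\wedge b$ and increasing $b$ applies to $T_R$. Moreover, $T_L$ and $T_R$ are conditionally independent given $\mathcal S$.

Hence $\log(T_XT_YT_LT_R)$ is stochastically dominated by a sum of four independent standard exponential variables. That sum exceeds $c_\alpha$ with probability $\alpha$. $\square$

**Proof of Proposition 3.** Attaching an independent uniform variable to each observation does not change $\lambda$, and it lets us treat $F$ and $G$ as continuous. With probability at least $1-\alpha/2$ we have $\underline F\le F$ and $\overline G\ge G$ everywhere, and then $\hat\lambda_{band}\le\lambda$. Proposition 2, applied conditionally on the training observations, gives $\mathbb P(\hat\lambda_{iso}>\lambda)\le\alpha/2$. Both components use only ranks. $\square$

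### A.2. Proofs for Section 3

**Proof of Proposition 4.** Take $\mathbb P'$ and $S$ from Lemma 2. By (5), $\mathbb P(\hat\lambda^{\rho^*}_{clip}\le\ell)\le\mathbb P(S\le c_\alpha)$. Chebyshev's inequality gives (i).

In (ii), the competitor shows that $\mathrm{TV}(\mathbb P,\mathbb P')\ge1-\alpha-\beta$. The Hellinger affinity $\mathbb Ee^{-S/2}$ of $\mathbb P$ and $\mathbb P'$ is thus at most $\{1-(1-\alpha-\beta)^2\}^{1/2}$. The pair $(P',Q')$ depends on the sample sizes only through $m/n$, so at $(jm,jn)$ the affinity is raised to the power $j$. Finally, $\mathbb P(S\le c_\alpha)\le e^{c_\alpha/2}\mathbb Ee^{-S/2}$. $\square$

**Proof of Corollary 1.** Write $K(\ell)=N\kappa$. By Lemma 2, $0<\kappa\le\log(1/\pi)$. The admissible $N$ are the multiples of a fixed integer, so $K(\ell)$ increases in uniformly bounded steps.

Proposition 1 with $\delta=(1-\beta)/3$ gives $N_{opt}\kappa\ge(1-o(1))\log(1/\alpha)$. Proposition 4(i) with $\delta=\beta$ gives $N_{clip}\kappa\le(1+o(1))\log(1/\alpha)$. The error terms depend only on $\alpha$, $\beta$ and $m/n$. Proposition 2 gives $N_{opt}\le N_{clip}$. $\square$

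**Proof of Proposition 5.** Proposition 4(i) shows that (ii) implies (iii). Proposition 2 shows that (iii) implies (i).

Assume (i), and take $V$ and $\mathbb P''$ from Lemma 3. Then $\mathbb E(d\mathbb P''/d\mathbb P)^2\le e^{4nV}$, so the Cauchy–Schwarz inequality gives

$$(1-\alpha-o(1))^2\le\mathbb P''(\tilde\lambda\le\ell)^2\le e^{4nV}\,\mathbb P(\tilde\lambda\le\ell).$$

Thus $nV\to\infty$, and (ii) follows from Lemma 3(c). By the same lemma, (2) also forces $nV\to\infty$. $\square$

**Proof of Proposition 6.** We may assume $\mathcal E(\rho)<\infty$. Take $a,b,\mathbb P'$ and $S$ from Lemma 2, and put $Z=S-S^\rho(a,b)$. Then

$$\mathbb EZ=N\int\{\mathrm{kl}(r^*,r_{ab})-\mathrm{kl}(r^*,r^*_{ab})\}\,d\mu .$$

The divergence $\mathrm{kl}(p,q)$ is the integral of $|t-p|/\{t(1-t)\}$ over the $t$ between $p$ and $q$ (cf. [17]). The integrand above is this integral for $(p,q)=(r^*,r)$, restricted to $t\in[a,b]$. Hence $\mathbb EZ\le\mathcal E(\rho)$.

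By (5), $\mathbb Ee^{-Z}\le\mathbb E'e^{S^\rho(a,b)}\le1$. Since $Z_+\le Z+e^{-Z}$, Markov's inequality gives $\mathbb P(Z\ge x)\le(\mathcal E(\rho)+1)/x$. If $\hat\lambda_{clip}^\rho\le\ell$, then $Z\ge x$ or $S\le c_\alpha+x$. Chebyshev's inequality bounds the probability of the second event. $\square$

**Proof of Proposition 7.** Apply the randomized probability integral transform of $(F+G)/2$ to the projected observations. This preserves the tie-broken ranks and retains every original cutoff. We may thus assume that the observations lie in $(0,1)$ and that $F(u)+G(u)=2u$.

Write $D=F-G$. We have $|D(u)|\le4u(1-u)$, $|D|\le1/2$ and $F(1-F)+G(1-G)=2u(1-u)-D^2/2$. Therefore

$$\frac{|D(u)|}{4n}\le\frac{u(1-u)}n\le\sigma(u)^2\le\frac{2u(1-u)}m.\tag{6}$$

*Part (i).* By [4, 9], $\Xi_m/\sqrt{2\log\log m}\to1$ in probability. Put $\zeta=2\sqrt{\log\log N}$. With probability tending to one, the difference $x=|F-\underline F|$ satisfies everywhere

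$$x\le\frac{\zeta}{\sqrt m}\Big(\sqrt{F(1-F)}+\sqrt{F(1-F)+x}\Big),\quad\text{and hence}\quad x\le4\zeta\sqrt{\frac{F(1-F)}m}+\frac{\zeta^2}m .$$

The same holds for $G$. Hence $\hat\lambda_{band}\ge D(u)-6\zeta\sigma(u)-2\zeta^2/m$ for all $u$.

At the given cutoff, $D(u)-\ell=z\sigma(u)$ with $z/\zeta\to\infty$. By (6), $\sigma(u)\ge z/(4n)$. Both error terms are therefore $o(z\sigma(u))$.

*Part (ii).* Now $D'=2(1-2\rho^*)$ is nonincreasing. So $D$ is concave, with $D(0)=D(1)=0$ and $\max D=\lambda$. Put $L=\log N$ and $\Gamma(u,u')=(u\wedge u')(1-u\vee u')$.

Norms and covariances of functions refer to the uniform law. For a bounded nonincreasing $\phi$, let $\nu_\phi=-d\phi$ on $(0,1)$, and let $\mathrm{osc}\,\phi$ be its total mass. Then

$$T(\phi):=(P-Q)\phi-\ell\,\mathrm{osc}\,\phi=\int(D-\ell)\,d\nu_\phi,\qquad\mathrm{Cov}(\phi_1,\phi_2)=\iint\Gamma\,d\nu_{\phi_1}d\nu_{\phi_2}.$$

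*Step 1: clipping the population slope.* Choose $h_1,h_2\in(0,2]$ with $\int(D'-h_1)_+=\int(-D'-h_2)_+=\ell$. Let $\psi^*$ be $D'$ clipped to $[-h_2,h_1]$, which has mean zero. Put $W=\|\psi^*\|^2$ and

$$C(u)=\int_0^u\psi^*,\qquad g_1(u)=\int_u^1(D'-h_1)_+,\qquad g_2(u)=\int_0^u(-D'-h_2)_+ .$$

Then

$$D-\ell=C-g_1-g_2.\tag{7}$$

The functions $g_1,g_2$ are convex and nonnegative, with $g_1(1)=g_2(0)=0$. The function $C=\int\Gamma(\cdot,u')\,d\nu_{\psi^*}(u')$ is concave, and it is linear on each of the end intervals $\{g_1>0\}$ and $\{g_2>0\}$. Consequently,

$$T(\psi^*)=W,\qquad T(\phi)\le\mathrm{Cov}(\phi,\psi^*)\le\sqrt W\,\|\phi\|.\tag{8}$$

The function $\psi$ of Lemma 3 is nonincreasing in $u$, with $T(\psi)\ge V/4$ and $\|\psi\|^2\le V$. By (8) and Lemma 3(c), $W\ge V/16\ge K(\ell)/(64vn)$. Thus

$$kW/\sqrt L\to\infty.\tag{9}$$

Consider first the $N$ for which some $u$ has $k(D(u)-\ell)_+^2>\sqrt L\,u(1-u)$. Along these $N$, part (i) applies by (6). We may therefore assume that there is no such $u$. The function $C$ equals $D-\ell$ outside the two end intervals and is linear on them, and $\sqrt{u(1-u)}$ is concave. It follows that

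$$kC(u)^2\le\sqrt L\,u(1-u)\quad\text{for all }u.\tag{10}$$

*Step 2: clipping the empirical slope.* Let $u_1<\dots<u_{2k}$ be the training points and let $x_i=i/(2k)$. Let $\hat D$ be the difference of the two empirical distribution functions of the training points, and put $e=\hat D-D$.

Let $\hat C_0$ be the least concave majorant of the origin and the points $(x_i,\hat D(u_i))$. By the usual description of isotonic regression, its slope on $(x_{i-1},x_i)$ is $2(1-2\hat\rho_{iso}(u_i))$. Construct $\hat C$ from $\hat C_0$ as $C$ was constructed from $D$, and set $\hat C=0$ if $\max\hat C_0\le\ell$.

For $0<i<2k$, let $\nu_i\ge0$ be the drop in the slope of $\hat C$ at $x_i$, so that $\hat C=\sum_i\nu_i\Gamma(\cdot,x_i)$. Every kink of $\hat C$ is a kink of $\hat C_0$, and there $\hat C_0$ touches the data. The analogue of (7) then gives

$$\hat C(x_i)\ge\hat D(u_i)-\ell,\quad\text{with equality if }\nu_i>0.\tag{11}$$

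Let $\hat\psi$ be $2(1-2\hat\rho_{iso})$ clipped at the same levels, with $\hat\psi=0$ if $\hat C=0$. Then $\nu_{\hat\psi}=\sum_i\nu_i\delta_{u_i}$. Put $C^\circ=\sum_i\nu_i\Gamma(\cdot,u_i)$. With $R=O_{\mathbb P}(1)$ from Lemma 4,

$$R^{-2}\hat C(x_i)\le C^\circ(u_i)\le R^2\hat C(x_i),\qquad0<i<2k.\tag{12}$$

*Step 3: the signal of $\hat\psi$.* By (7),

$$T(\hat\psi)=\int C^\circ d\nu_{\psi^*}-\sum_j\nu_j\{g_1(u_j)+g_2(u_j)\}.$$

The function $C^\circ$ is nonnegative and linear between training points. The function $\hat D$ moves in steps of size $1/k$ and vanishes at both ends. So (11) and (12) give $R^2C^\circ\ge\hat D-\ell-1/k$ everywhere. By (8),

$$R^2\int C^\circ d\nu_{\psi^*}\ge W+\int e\,d\nu_{\psi^*}-\frac4k=W(1-o_{\mathbb P}(1)).$$

The last step uses (9) and the fact that $\int e\,d\nu_{\psi^*}$ is centered with variance at most $2W/k$.

For the sum, let $i$ be the smallest index with $\nu_i>0$. If there is none, the sum is zero. Convexity gives $g_1(u_j)\le g_1(u_i)(1-u_j)/(1-u_i)$ for $j\ge i$. Also $C^\circ(u_i)=u_i\sum_j\nu_j(1-u_j)$. By (7) and (11), the nonnegative numbers $g_1(u_i)$ and $\hat C(x_i)$ add up to at most $C(u_i)+|e(u_i)|$. Using (12), (10) and Lemma 4,

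$$\sum_j\nu_jg_1(u_j)\le\frac{g_1(u_i)\,C^\circ(u_i)}{u_i(1-u_i)}\le R^2\,\frac{(C(u_i)+|e(u_i)|)^2}{u_i(1-u_i)}=O_{\mathbb P}\Big(\frac{\sqrt L}k\Big).$$

The same argument with the largest such index bounds the sum for $g_2$. By (9),

$$T(\hat\psi)\ge R^{-2}W(1-o_{\mathbb P}(1)).\tag{13}$$

*Step 4: the norm of $\hat\psi$.* For $y>0$, the set $\{\hat\psi>y\}$ is empty or of the form $(0,u_i]$ with $0<i<2k$. The corresponding level set of $\hat C'$ has length $x_i\ge u_i/R$. The sets $\{\hat\psi<-y\}$ are compared in the same way. Together with (11), this gives

$$R^{-1}\|\hat\psi\|^2\le\|\hat C'\|^2=\sum_i\nu_i\hat C(x_i)=T(\hat\psi)+\sum_i\nu_ie(u_i).$$

Take the blocks $I$ and the variables $\xi_I$ of Lemma 4. On $I\times I$ we have $\Gamma\ge|I|/2$, so $\sum_I|I|\,\nu_{\hat\psi}(I)^2\le2\|\hat\psi\|^2$. On $I$ we have $u(1-u)\le2|I|$. When all training points lie in the blocks, the Cauchy–Schwarz inequality gives

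$$\sum_i\nu_i|e(u_i)|\le\sum_I\xi_I\sqrt{2|I|/k}\;\nu_{\hat\psi}(I)\le2\|\hat\psi\|\Big(\frac1k\sum_I\xi_I^2\Big)^{1/2}.$$

With (8) and Lemma 4, we obtain

$$k\|\hat\psi\|^2=O_{\mathbb P}(kW+L).\tag{14}$$

*Step 5: evaluation.* Let $\theta=1/(4\sqrt L)$. By (13), $\hat\psi\ne0$ with probability tending to one. On this event, $(1-\theta\hat\psi)/2$ is $\tilde\rho$ clipped to an interval $[a,b]$ with $a<1/2<b$ and $\ell(b-a)=\ell\theta\,\mathrm{osc}(\hat\psi)/2$.

We have $|\theta\hat\psi|\le1/2$ and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. On the evaluation sample, therefore,

$$S^{\tilde\rho}(a,b)\ge\theta\sum_{i=k+1}^{2k}\{\hat\psi(X_i)-\hat\psi(Y_i)-\ell\,\mathrm{osc}\,\hat\psi\}-\theta^2\sum_{i=k+1}^{2k}\{\hat\psi(X_i)^2+\hat\psi(Y_i)^2\}.$$

Given the training points, the first term has mean $\theta kT(\hat\psi)$ and variance at most $2\theta^2k\|\hat\psi\|^2$. The subtracted term has mean $2\theta^2k\|\hat\psi\|^2$.

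Put $y=\theta kW$, which tends to infinity by (9). By (14), $\theta^2k\|\hat\psi\|^2=O_{\mathbb P}(\theta y+1)=o_{\mathbb P}(y)$. By (13), $S^{\tilde\rho}(a,b)\ge y(R^{-2}-o_{\mathbb P}(1))$, which tends to infinity in probability. By (5), $\hat\lambda_{iso}$ certifies $\ell$. $\square$

**Proof of Proposition 8.** Let $\delta=(1+\gamma)/3$. Call an integer $j$ *admissible* if $N^{1/2-2\delta}\le2^j\le N^{1/2-\delta}$. The number of admissible integers is of order $\log N$. Let $P$ be uniform on $(0,1)$. For a set $\mathcal J$ of admissible integers and $0<s\le\log N$, let $Q$ have the density

$$g_{\mathcal J}(u)=1+N^\gamma(2u-1)+\sqrt{s/n}\sum_{j\in\mathcal J}e_j(u),$$

with $e_j$ as in (1). This function is strictly increasing, and it tends to 1 uniformly. The last term has $L^1$-norm $O(\sqrt s\,N^{\gamma-\delta})$, so $\lambda\asymp N^\gamma$.

Direct calculation gives $\|e_j\|^2\ge3/4$ and $0\le\langle e_j,e_{j'}\rangle\le2^{-|j-j'|}$. By Lemma 2, $K(0)=m\,\mathrm{KL}(P\|\mu)+n\,\mathrm{KL}(Q\|\mu)$. Hence

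$$K(0)\asymp n\|g_{\mathcal J}-1\|^2\asymp s|\mathcal J|\quad\text{whenever }s|\mathcal J|\ge1 .$$

Cutoffs of $\rho^*$ are cutoffs of $u$. At the cutoff $u$,

$$\lambda(u)=N^\gamma u(1-u)+\sqrt{s/n}\sum_{j\in\mathcal J}2^j\,\Gamma(u,4^{-j}).$$

We have $\sigma(u)^2\ge u(1-u)/n$ and $2^j\Gamma(u,4^{-j})\le\sqrt{u(1-u)}\,\min\{2^j\sqrt u,(2^j\sqrt u)^{-1}\}$. Summing two geometric series gives

$$\sup_u\lambda(u)/\sigma(u)\le4\sqrt s+o(1).$$

At $u=4^{-j}$ with $j\in\mathcal J$, we have $\sigma(u)^2\le2u/m$, so the ratio is at least a constant times $\sqrt s$.

For (i), take all admissible integers and $s=\kappa_N/|\mathcal J|\to0$.

For (ii) and (iii), form $q$ groups of $d$ consecutive admissible integers, separated by gaps of length $d$. Let $\mathcal J$ contain one uniformly chosen element of each group, chosen independently. Let $\bar L$ be the likelihood ratio of the resulting mixture with respect to the case $Q=P$.

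Let $\mathcal J'$ be an independent copy of $\mathcal J$. Since $\sqrt n\,N^\gamma$ tends to zero at a polynomial rate,

$$\mathbb E_{Q=P}\bar L^2=\mathbb E\big(1+\langle g_{\mathcal J}-1,g_{\mathcal J'}-1\rangle\big)^n\le e^{o(1)}\,\mathbb E\exp\Big(s\sum_{j\in\mathcal J,\,j'\in\mathcal J'}2^{-|j-j'|}\Big).$$

Pairs from different groups contribute at most $2q2^{-d}$ to the sum. Within one group, convexity gives $\mathbb E\exp(s2^{-|j-j'|})\le1+3(e^s-1)/d$. So

$$\mathbb E_{Q=P}\bar L^2\le\exp\big\{3q(e^s-1)/d+2sq2^{-d}+o(1)\big\}.$$

For (ii), take $q=d\asymp\sqrt{\log N}$ and $s=\kappa_N/q\to0$. For (iii), take $q=1$, $d\asymp\log N$ and $s=\frac12\log\log N$. In both cases the right side tends to 1. The mixture and the null law therefore merge in total variation.

For every $\mathcal J$, the ranks of $\rho^*$ are the ranks of the observations themselves. Thus $\tilde\lambda$ is the same statistic for all $\mathcal J$. Under $Q=P$ it is positive with probability at most $\alpha+o(1)$. The same is then true under the mixture, and hence under at least one $\mathcal J$ for each $N$. $\square$

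### A.3. Technical results

**Lemma 1.** *Let $U_1,\dots,U_N$ be independent real random variables, and let $\Theta$ be a countable totally ordered set. For $t\in\Theta$, let $h_{t,i}$ be positive nondecreasing functions with $\mathbb Eh_{t,i}(U_i)=1$. Suppose that $h_{t',i}/h_{t,i}$ is nondecreasing whenever $t<t'$. Then $E_t=\prod_ih_{t,i}(U_i)$ satisfies $\mathbb P(\sup_tE_t>x)\le1/x$ for all $x>0$.*

*Proof.* By monotone convergence we may take $\Theta=\{1,\dots,J\}$. Let $\mathbb P_t$ be the product measure with density $E_t$, and put $\mathbb P_0=\mathbb P$. Each marginal of $\mathbb P_t$ has a nondecreasing density with respect to that of $\mathbb P_{t-1}$, so it is stochastically larger. Hence $\mathbb P_t(A)\ge\mathbb P_{t-1}(A)$ for every coordinatewise increasing event $A$.

The events $A_t=\{\max_{j\le t}E_j>x\}$ are coordinatewise increasing. With $A_0=\emptyset$,

$$x\,\mathbb P(A_J)\le\sum_{t=1}^J\mathbb P_t(A_t\setminus A_{t-1})\le\sum_{t=1}^J\{\mathbb P_t(A_t)-\mathbb P_{t-1}(A_{t-1})\}\le1.\qquad\square$$

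**Lemma 2.** *Let $0\le\ell<\lambda$. There are $0\le a<\bar\pi<b\le1$ and a pair with $\mathrm{TV}(P',Q')=\ell$, depending on $(m,n)$ only through $m/n$, such that $S=S^{\rho^*}(a,b)$ satisfies*

$$\frac{d\mathbb P}{d\mathbb P'}=e^S,\qquad\mathbb ES=K(\ell)\in\big(0,N\log(1/\pi)\big],\qquad\mathrm{Var}\,S\le vK(\ell).$$

*For $\ell=0$ one can take $P'=Q'=\mu=\pi P+\bar\pi Q$.*

*Proof.* Write $r$ for $r^*$. Then $dP/d\mu=(1-r)/\pi$ and $dQ/d\mu=r/\bar\pi$. For $0<a\le\bar\pi\le b<1$, put

$$A(a)=\int\frac{(a-r)_+}{a(1-a)}\,d\mu,\qquad B(b)=\int\frac{(r-b)_+}{b(1-b)}\,d\mu .$$

The first integrand equals $(1-r/a)_+/(1-a)$. So $A$ is continuous and nondecreasing, and it is strictly increasing where it is positive. Also $A(0+)=\mu(r=0)$ and $A(\bar\pi)=\lambda$.

For $y\in(0,\lambda]$, define $a=a(y)$ and a function $p$ as follows.

- If $y>\mu(r=0)$, let $a$ solve $A(a)=y$, and put $p=(a-r)_+/\{a(1-a)\}$.
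- Otherwise, let $a=0$ and $p=y\,\mathbf 1\{r=0\}/\mu(r=0)$.

Define $b=b(y)$ and $q$ symmetrically from $B$ and $\{r=1\}$. Then $a(y)$ and $b(y)$ are continuous, and both equal $\bar\pi$ at $y=\lambda$. The functions $p$ and $q$ have disjoint supports, and $\mu p=\mu q=y$.

The continuous function $y/\{1-(b(y)-a(y))y\}$ tends to 0 as $y\to0$, and equals $\lambda$ at $y=\lambda$. If $\ell>0$, choose $y\in(0,\lambda)$ where it equals $\ell$. If $\ell=0$, take $y=0$, $a=0$, $b=1$ and $p=q=0$. In both cases, $\omega=1+(b-a)\ell$ satisfies $\omega\{1-(b-a)y\}=1$ and $\omega y=\ell$.

Define the $\mu$-densities

$$f'=\omega(1+ap-bq),\qquad g'=\omega\big(1-(1-a)p+(1-b)q\big).$$

They are nonnegative, because $(1-a)p\le1$ and $bq\le1$. They integrate to one. Since $f'-g'=\omega(p-q)$, their total variation distance is $\omega y=\ell$.

Checking the cases $r<a$, $a\le r\le b$ and $r>b$ gives $(1-r_{ab})f'=\omega(1-r)$ and $r_{ab}\,g'=\omega r$. That is,

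$$\frac{dP}{dP'}=\frac{1-r_{ab}}{\pi\omega},\qquad\frac{dQ}{dQ'}=\frac{r_{ab}}{\bar\pi\omega}.$$

Hence $d\mathbb P/d\mathbb P'=e^S$, and $\mathbb ES=\mathrm{KL}(\mathbb P\|\mathbb P')\ge K(\ell)$.

We now use the Gibbs inequality: if $\mathbb E''e^Z\le1$, then $\mathbb EZ\le\mathrm{KL}(\mathbb P\|\mathbb P'')$. By (5), it applies to $Z=S$ and every pair with $\mathrm{TV}(P'',Q'')\le\ell$. So $\mathbb ES=K(\ell)$. This is positive because $\mathbb P\ne\mathbb P'$.

Each of the $N$ independent summands $Z$ of $S$ satisfies $Z\le\log(1/\pi)$ and $\mathbb Ee^{-Z}\le1$. For all real $z$ we have $z^2\le(2+z_+)(z+e^{-z}-1)$; for $z\ge0$ this is the inequality $e^{-z}\ge(2-z)/(2+z)$. Thus $\mathbb EZ^2\le v\,\mathbb EZ$, and summing gives the variance bound. $\square$

**Lemma 3.** *Let $0\le\ell<\lambda\le1/2$. There is a number $V>0$ with the following properties.*

*(a) Some pair with $\mathrm{TV}(P'',Q'')=\ell$ has $\chi^2(P''\|P)+\chi^2(Q''\|Q)\le4V$.*

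*(b) Some nonincreasing function $\psi$ of $\rho^*$, with values in a subinterval of $[-1,1]$ of length $\tau$, has $(P-Q)\psi-\ell\tau\ge V/4$ and $(P+Q)\psi^2\le2V$.*

*(c) We have $mV/128\le K(\ell)\le4vnV$. For every projection and every cutoff, $(\lambda(t)-\ell)_+^2\le4nV\sigma(t)^2$.*

*Proof.* Let $\delta=(\lambda-\ell)/(1-\ell)\in(0,\lambda]$, so that $\lambda-\delta=\ell(1-\delta)$. Put $y_1=(1-g/f)_+$ and $y_2=(1-f/g)_+$, which satisfy $Py_1=Qy_2=\lambda$. Choose $\tau_1,\tau_2\in(0,1]$ such that $w_i=y_i\wedge\tau_i$ satisfy $Pw_1=Qw_2=\delta$. Define $V=Pw_1^2+Qw_2^2$.

(a) Let $dP''=(1-w_1)\,dP/(1-\delta)$ and $dQ''=(1-w_2)\,dQ/(1-\delta)$. This trimming does not reverse the order of the two densities anywhere. So $\mathrm{TV}(P'',Q'')=(\lambda-\delta)/(1-\delta)=\ell$. Also $\chi^2(P''\|P)=\mathrm{Var}_P(w_1)/(1-\delta)^2\le4Pw_1^2$, and likewise for $Q$.

(b) Let $\psi=w_1-w_2$ and $\tau=\tau_1+\tau_2$. The bound on $(P+Q)\psi^2$ holds because $w_1$ is supported on $\{f>g\}$ and $w_2$ on $\{g>f\}$. Next,

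$$(P-Q)w_1=P(w_1y_1)=Pw_1^2+\tau_1(\lambda-\delta)=Pw_1^2+\tau_1\ell-\tau_1\ell\delta .$$

We have $Pw_1^2\ge\delta^2$ and $Pw_1^2\ge\tau_1^2P(y_1-w_1)=\tau_1^2\ell(1-\delta)$. The geometric mean of these two bounds gives $\tau_1\ell\delta\le\sqrt{\ell/(1-\delta)}\,Pw_1^2$. Moreover, $\ell/(1-\delta)=\ell(1-\ell)/(1-\lambda)\le\lambda\le1/2$. Hence $(P-Q)w_1-\tau_1\ell\ge Pw_1^2/4$. Adding the symmetric inequality for $w_2$ proves (b).

(c) Consider

$$Z=\sum_{i=1}^m\log\Big\{\Big(1+\frac{\psi(X_i)}{16}\Big)\Big(1-\frac{\psi(Y_i)}{16}\Big)\Big\}-\frac{m\ell\tau}{16}.$$

It satisfies $\mathbb E'e^Z\le1$ whenever $\mathrm{TV}(P',Q')\le\ell$. The Gibbs inequality, the bound $\log(1+x)\ge x-x^2$ and (b) give $K(\ell)\ge\mathbb EZ\ge m(V/64-V/128)=mV/128$.

Now let $Z=\sum_ih_0(X_i)+\sum_jh_1(Y_j)$ be any square-integrable additive statistic. By (a) and the Cauchy–Schwarz inequality,

$$(\mathbb EZ-\mathbb E''Z)^2\le\{m\chi^2(P''\|P)+n\chi^2(Q''\|Q)\}\,\mathrm{Var}\,Z\le4nV\,\mathrm{Var}\,Z .$$

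For $Z=S$, (5) and Jensen's inequality give $\mathbb E''S\le0$. By Lemma 2, $K(\ell)^2\le4nV\cdot vK(\ell)$. For $Z=\hat F(t)-\hat G(t)$ we have $\mathbb E''Z\le\ell$, which gives the last claim. $\square$

**Lemma 4.** *Use the notation of the proof of Proposition 7(ii).*

*(a) Let $R$ be the largest of the ratios $u_i/x_i$ and $(1-u_i)/(1-x_i)$ and their reciprocals, over $0<i<2k$. Then $R=O_{\mathbb P}(1)$.*

*(b) Call the intervals $[2^{-j-1},2^{-j}]$, $1\le j\le\lceil\log_2(kL)\rceil$, and their reflections about $1/2$, blocks. For a block $I$, let $\xi_I=\sup_{u\in I}\sqrt k\,|e(u)|/\sqrt{u(1-u)}$. With probability tending to one, all training points lie in the blocks. Moreover, $\max_I\xi_I^2=O_{\mathbb P}(\sqrt L)$ and $\sum_I\xi_I^2=O_{\mathbb P}(L)$.*

*Proof.* (a) The number of training points in $(0,u]$ has mean $2ku$ and variance at most $2ku$. For $A>1$, Chebyshev's inequality gives

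$$\mathbb P\big(u_i/x_i\notin[1/A,A]\big)\le\frac{2A}{(A-1)^2\,i}.$$

Sum this over the powers of two $i\le2k$. By monotonicity, all ratios $u_i/x_i$ lie in $[1/(2A),2A]$ with probability at least $1-4A/(A-1)^2$. Reflection handles $1-u_i$, because $(2k+1-i)/(2k)$ is within a factor of two of $1-x_i$ for $i<2k$.

(b) The expected number of training points outside the blocks is at most $2/L$.

Apply Doob's inequality to the martingale $(\hat U_k(t)-t)/(1-t)$, and use the fourth central moment of the binomial law. For $p\le1/2$ this gives

$$\mathbb E\sup_{t\le p}|\hat U_k(t)-t|^4\le C_1\Big(\frac{p^2}{k^2}+\frac p{k^3}\Big),$$

with an absolute constant $C_1$. By symmetry the bound extends to all $p\le1$, with a larger constant.

Since $F(u)\le2u$ and $G(u)\le2u$, the $j$th block has $\mathbb E\xi_I^4\le C_2(1+2^j/k)$ for an absolute constant $C_2$. The same holds for its reflection. Summing over the $O(L)$ blocks gives $\sum_I\xi_I^4=O_{\mathbb P}(L)$. This bounds the maximum directly, and the sum of squares by the Cauchy–Schwarz inequality. $\square$
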